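\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ridge}{\mathsf{ridge}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\pc}{\mathsf{PairCount}}
\newcommand{\spar}{\mathsf{Sparsify}}

\begin{document}
\title{Private Linear Regression Is Private Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private feature selection is usually justified by assuming that the true model is sparse. We show that privacy makes this assumption unnecessary. On every distribution with finite second moments, an $\eps$-DP linear regression algorithm that uses $n$ samples and is indifferent to the signs of the features has expected squared loss at least that of the best model on $\lceil 24\eps n\rceil+2$ features. Conversely, one selection algorithm, which needs no data bounds, matches every such algorithm on every $d$-dimensional distribution using $O(n\log d)$ samples, once an arbitrarily small constant fraction of its errors is trimmed. Up to this slack and a logarithmic factor, the private sample complexity of reaching a given loss is therefore $1/\eps$ times the number of features needed to reach it. We also give a polynomial-time reduction from selection to regression for Gaussian features, and an analogue for approximate DP when the units of the features are unknown. Without privacy, the main theorem is false.
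\end{abstract}

\section{Introduction}
Differentially private~\cite{DMNS06} linear regression becomes difficult as the number of features $d$ grows. Dick, Gillenwater, and Joseph~\cite{DGJ23} proposed a remedy that requires no data bounds: privately select a few features using Kendall rank correlation, then regress on those. Across 25 datasets, this raised the fraction with positive $R^2$ from 16\% to 56\%.

Their utility guarantee assumes that the label is generated by a few features. That leaves the main question about the approach unanswered. If the true model is dense, how much is lost by committing to a small set of features?

Without privacy, almost everything can be lost. There are distributions on which a dense model fit to \emph{one} sample is nearly perfect, while every model on $o(d^{1/4})$ features is nearly useless (Section~\ref{sec:disc}). We show that pure privacy eliminates all such examples.

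\subsection{Our Contributions}
A comparison on a single distribution must exclude the algorithm that has the answer hard-coded. We require only that the competing algorithm be \emph{sign-symmetric}: negating a feature negates its coefficient. It may know data bounds, have unlimited running time, and know the entire distribution up to the signs of the features.

\begin{enumerate}
\item We prove that no sign-symmetric $\eps$-DP algorithm with $n$ samples beats the best model on $\lceil24\eps n\rceil+2$ features (Theorem~\ref{thm:main}). The only assumption on the data is finite second moments. There is no approximation factor, and no dependence on $d$ or on conditioning.

\item We give an $\eps$-DP selection algorithm, $\pc$, that needs no data bounds. With $O(n\log d)$ samples, its features support a model whose trimmed loss is at most the loss of every such competitor (Corollary~\ref{cor:universal}). Under a fourth moment condition, trimming can be replaced by a factor $1+\alpha$. The $\log d$ overhead cannot be removed.

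\item $\pc$ takes exponential time. For Gaussian features with arbitrary covariance, we convert any sign-symmetric $\eps$-DP regression algorithm into a feature selection algorithm of nearly the same quality, with polynomial overhead in time and samples (Theorem~\ref{thm:sparsify}).

\item For $(\eps,\delta)$-DP algorithms that do not know the units of the features, we show that $O((\eps n)^2)$ features suffice on smooth distributions (Theorem~\ref{thm:approx}). The exponent is optimal. In the Gaussian case, a polynomial-time selector based on Kendall correlation competes with all of these algorithms using polynomially more samples (Corollary~\ref{cor:kendall}).
\end{enumerate}

\subsection{Related Work}
Private sparse regression and support recovery have been studied extensively~\cite{KST12,CWZ21,AUZ23,DGJ23,PBM25}. Recently, Gu and Cai~\cite{GC26} obtained minimax rates for support recovery, and Chen, Sridharan, and Steurer~\cite{CSS26} gave efficient pure DP algorithms for several sparse and low-rank problems. These works start from structure in the data or the benchmark. Private algorithms are also known for norm-bounded models~\cite{TTZ15,ABGMU22}. We are not aware of earlier work that derives a sparse benchmark from privacy itself.

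Other instance-specific analyses of private estimation appear in~\cite{AD20,CLRS25}. Competing with an algorithm that knows the distribution up to a symmetry is an idea from distribution estimation~\cite{OS15,VV16}, and Ng~\cite{N04} used rotational symmetry for non-private lower bounds. Comparing a pure DP algorithm with its output on one fixed database is the basis of packing arguments and of representation dimension~\cite{BNS13}.

Our main new tool is Lemma~\ref{lem:signs}, an inequality for random signed sums. Its consequence, Lemma~\ref{lem:inverse}, is in the spirit of inverse Littlewood--Offord theory~\cite{TV09}, with sparse approximation as the conclusion. The rest draws on established techniques. We use volume sampling~\cite{DRVW06}, its connection to ridge regression~\cite{DKM20}, ridge leverage scores~\cite{AM15}, and subsample-and-aggregate~\cite{NRS07}. $\pc$ is related to the shifted inverse mechanism~\cite{FDY22} and to the averaging over deletion depths of Linder et al.~\cite{LRSS25}. It never releases a loss, so its cost does not depend on the range of the losses. Section~\ref{sec:approx} applies the fingerprinting method~\cite{BUV14}, in the form of a score attack~\cite{CWZ23}, to the units of the features.

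\section{Preliminaries}
A database consists of a public number of records $(x,y)\in\R^d\times\R$. An algorithm $\calA$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\calA(D)\in E]\le e^\eps\Pr[\calA(D')\in E]+\delta$ for all events $E$ and all neighbors $D,D'$, meaning databases that differ in one record. It is \emph{$\eps$-DP}, or pure DP, if $\delta=0$. An add-remove $\eps$-DP algorithm is $2\eps$-DP in this sense.

Records are drawn i.i.d.\ from a distribution $P$ with finite second moments. We view $x_1,\ldots,x_d,y$ as vectors in $L^2(P)$ and write
\[
L(\beta)=\E_P(y-\langle\beta,x\rangle)^2,\qquad
L(S)=\min_{\mathrm{supp}(\beta)\subseteq S}L(\beta),\qquad
L_k=\min_{|S|\le k}L(S).
\]
A regression algorithm outputs a vector in $\R^d$, and its \emph{risk} is $R(\calA)=\E\,L(\calA(D))$ for $D\sim P^n$. The symbol $\circ$ denotes the entrywise product, $C$ and $c$ are positive absolute constants, and $\alpha,\gamma,\eta\in(0,1/2]$.

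\begin{definition}
For $\sigma\in\{\pm1\}^d$, let $\sigma D$ replace each $(x,y)$ in $D$ by $(\sigma\circ x,y)$. An algorithm $\calA$ is \emph{sign-symmetric} if $\calA(\sigma D)$ has the same distribution as $\sigma\circ\calA(D)$ for all $\sigma$ and $D$.
\end{definition}

Any algorithm can be symmetrized at no privacy cost by returning $\sigma\circ\calA(\sigma D)$ for a uniform $\sigma$. The resulting risk is the average risk of $\calA$ over the sign-flipped versions of $P$. Our lower bound therefore applies to that average for \emph{every} $\eps$-DP algorithm.

We use basic composition, group privacy, and the following known results.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] \cite{MT07} If a score $q$ has sensitivity $\Delta$, sampling with probability proportional to $\exp(\eps q/(2\Delta))$ is $\eps$-DP.
\item[(b)] \cite{D64} A sum of independent Bernoulli variables is unimodal, and each mode is within $1$ of the mean.
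\item[(c)] \cite{T94} For a class of events of VC dimension $v$ and $N\ge C(v+\ln(1/\eta))/\gamma^2$ samples, with probability $1-\eta$ all empirical frequencies are within $\gamma$ of their probabilities.
\item[(d)] \cite{KL17} If $0\preceq W\preceq I$, then with probability $1-\eta$ the empirical second moment matrix of at least $C(\tr\,W+\ln(1/\eta))$ samples from $N(0,W)$ is within $1/2$ of $W$ in operator norm.
\item[(e)] \cite{T12} The average of $K$ i.i.d.\ positive semidefinite matrices of dimension at most $d$, mean $I$, and norm at most $b$ is $\succeq I/2$ with probability at least $1-de^{-K/(8b)}$.
\end{enumerate}
\end{lemma}

\section{Sparsity from Pure Privacy}
This section proves the main lower bound. Once the magnitudes of a private model's coefficients are fixed, its signs carry only $O(\eps n)$ nats of information. Section~\ref{sec:signs} shows that such a model is no better than a ridge regression with $O(\eps n)$ degrees of freedom. Section~\ref{sec:volume} converts degrees of freedom into features, and Section~\ref{sec:guarantee} combines the two.

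\subsection{Random Signs}\label{sec:signs}
Fix vectors $v_1,\ldots,v_d,y$ in a finite-dimensional Euclidean space, and let $G=\sum_jv_jv_j^\top$. For $\lambda>0$, define
\[
\ridge(\lambda)=\lambda\,y^\top(G+\lambda I)^{-1}y,\qquad
\df(\lambda)=\tr\big(G(G+\lambda I)^{-1}\big).
\]
These are the optimal value and the degrees of freedom of ridge regression of $y$ on the $v_j$. As $\lambda$ increases, $\df(\lambda)$ decreases continuously from $\mathrm{rank}(G)$ to $0$. Let $U$ be the uniform distribution on $\{\pm1\}^d$.

\begin{lemma}\label{lem:signs}
For every $\lambda>0$,
\[
\E_{\sigma\sim U}\exp\Big(-\frac{\|y-\sum_j\sigma_jv_j\|^2}{2\lambda}\Big)
\le\exp\Big(-\frac{\ridge(\lambda)}{2\lambda}-\frac{\df(\lambda)}{12}\Big).
\]
\end{lemma}
\begin{proof}
We add one vector at a time, using the following inequality for $u\in\R$ and $s\ge0$:
\begin{equation}\label{eq:scalar}
\ln\cosh u-\frac s2\le\frac{u^2}{2(1+s)}-\frac{s}{12(1+s)}.
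\end{equation}
To prove it, let $\mu=\tanh u$. Then $\ln\cosh u=\mu u-h(\mu)$, where
\[
h(\mu)=\frac{(1+\mu)\ln(1+\mu)+(1-\mu)\ln(1-\mu)}2=\sum_{i\ge1}\frac{\mu^{2i}}{2i(2i-1)}\ge\frac{\mu^2}2+\frac{\mu^4}{12}.
\]
Since $\mu u\le\frac{u^2}{2(1+s)}+\frac{(1+s)\mu^2}2$,
\[
\ln\cosh u-\frac s2-\frac{u^2}{2(1+s)}
\le-\frac{s(1-\mu^2)}2-\frac{\mu^4}{12}
\le-\frac s{1+s}\Big[\frac{1-\mu^2}2+\frac{\mu^4}{12}\Big].
\]
The bracket decreases in $\mu^2\in[0,1]$, so it is at least $1/12$. This gives (\ref{eq:scalar}).

By rescaling all vectors, we may assume $\lambda=1$. We induct on $d$, with equality at $d=0$. Let $G_0$ and $\df_0$ be the quantities for $v_1,\ldots,v_{d-1}$, and set
\[
Q=(I+G_0)^{-1},\qquad u=v_d^\top Qy,\qquad s=v_d^\top Qv_d.
\]
Apply the inductive hypothesis to the targets $y\pm v_d$ and average. The expectation in the lemma is at most
\[
\exp\Big(-\frac{y^\top Qy}2-\frac{\df_0}{12}\Big)\,e^{-s/2}\cosh u.
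\]
By the Sherman--Morrison formula, $(I+G)^{-1}=Q-Qv_dv_d^\top Q/(1+s)$. Together with $Q^2\preceq Q$, this gives
\[
\ridge(1)=y^\top Qy-\frac{u^2}{1+s},\qquad
\df(1)=\df_0+\frac{v_d^\top Q^2v_d}{1+s}\le\df_0+\frac s{1+s}.
\]
Inequality (\ref{eq:scalar}) completes the induction.
\end{proof}

Now let $\nu$ be any distribution on $\{\pm1\}^d$, and write $r(\nu)=\E_{\sigma\sim\nu}\|y-\sum_j\sigma_jv_j\|^2$.

\begin{lemma}\label{lem:ridge}
If $\df(\lambda)\ge12\,\KL(\nu\|U)$, then $\ridge(\lambda)\le r(\nu)$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $\E_\nu f+\KL(\nu\|U)\ge-\ln\E_Ue^{-f}$ for every $f$. By Lemma~\ref{lem:signs},
\[
\frac{r(\nu)}{2\lambda}+\KL(\nu\|U)\ge\frac{\ridge(\lambda)}{2\lambda}+\frac{\df(\lambda)}{12}.\qedhere
\]
\end{proof}

\subsection{Volume Sampling}\label{sec:volume}
Write $\mathrm{dist}(y,S)$ for the distance from $y$ to the span of $\{v_j:j\in S\}$.

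\begin{lemma}\label{lem:inverse}
If the integer $k\ge3$ satisfies $k\ge12\,\KL(\nu\|U)+2$, then some $S$ with $|S|\le k$ has $\mathrm{dist}(y,S)^2\le r(\nu)$.
\end{lemma}
\begin{proof}
If $\mathrm{rank}(G)\le k$, let $S$ index a basis of the span of all the $v_j$. Otherwise choose $\lambda$ with $\df(\lambda)=k-2$, and rescale so that $\lambda=1$. By Lemma~\ref{lem:ridge}, it suffices to find $S$ with $\mathrm{dist}(y,S)^2\le\ridge(1)$.

Let $g=(g_i)$ list the eigenvalues of $G$, and let $y_i$ be the coordinates of $y$ in a corresponding orthonormal eigenbasis. Write $g_{-i}$ for the list without $g_i$, and $e_t$ for the $t$-th elementary symmetric polynomial. Draw a $k$-set $S$ with probability proportional to the Gram determinant of its vectors. By Cauchy--Binet, the normalizing constant is $e_k(g)>0$.

Appending $y$ to these vectors multiplies their Gram determinant by $\mathrm{dist}(y,S)^2$. Hence, again by Cauchy--Binet, $e_k(g)\,\E\,\mathrm{dist}(y,S)^2$ is the coefficient of $z^{k+1}$ in
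\[
\det(I+zG+zyy^\top)-\det(I+zG)=z\sum_iy_i^2\prod_{l\ne i}(1+zg_l).
\]
That coefficient is $\sum_iy_i^2e_k(g_{-i})$.

The sequence $t\mapsto e_t(g_{-i})$ is proportional to the mass function of a sum of independent Bernoulli variables with means $g_l/(1+g_l)$, $l\ne i$. This sum has mean at most $k-2$, so Lemma~\ref{lem:known}(b) gives $e_{k-1}(g_{-i})\ge e_k(g_{-i})$. Thus
\[
e_k(g)=e_k(g_{-i})+g_ie_{k-1}(g_{-i})\ge(1+g_i)e_k(g_{-i}),
\]
and $\E\,\mathrm{dist}(y,S)^2\le\sum_iy_i^2/(1+g_i)=\ridge(1)$.
\end{proof}

\subsection{Sparsity Guarantee}\label{sec:guarantee}
It remains to show that private signs carry little information.

\begin{lemma}\label{lem:decomp}
Let $\calA$ be sign-symmetric and $\eps$-DP, and let $D\sim P^n$. Then $\calA(D)$ is distributed as $\sigma\circ b$, where $b$ is its vector of absolute values and the conditional law $\nu_b$ of $\sigma$ given $b$ satisfies $\KL(\nu_b\|U)\le2\eps n$.
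\end{lemma}
\begin{proof}
Let $Q_0$ be the output distribution on the all-zero database. Sign flips fix that database, so $Q_0$ is the law of $\sigma\circ b$ with $b\ge0$ and an independent $\sigma\sim U$. By group privacy, the law of $\calA(D)$ has a density $f$ with respect to $Q_0$ taking values in $[e^{-\eps n},e^{\eps n}]$. Reweighting the pair $(b,\sigma)$ by $f(\sigma\circ b)$ gives the required representation, with
\[
\nu_b(\sigma)=\frac{f(\sigma\circ b)}{\sum_{\sigma'}f(\sigma'\circ b)}\le e^{2\eps n}2^{-d}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be any distribution with finite second moments, and let $\calA$ be any sign-symmetric $\eps$-DP regression algorithm using $n$ samples. Then
\[
R(\calA)\ \ge\ L_k\qquad\text{for }k=\lceil24\eps n\rceil+2.
\]
\end{theorem}
\begin{proof}
Condition on $b$ in Lemma~\ref{lem:decomp}, and set $v_j=b_jx_j\in L^2(P)$. The conditional expected loss of $\calA$ is $r(\nu_b)$. Lemma~\ref{lem:inverse} gives a set $S$ of at most $k$ features with $L_k\le\mathrm{dist}(y,S)^2\le r(\nu_b)$. Average over $b$.
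\end{proof}

\section{Feature Selection Algorithms}
Theorem~\ref{thm:main} says that good features exist. This section finds them without data bounds. Section~\ref{sec:pc} introduces $\pc$, Section~\ref{sec:utility} proves its utility guarantee, and Section~\ref{sec:sparsify} gives the efficient reduction.

\subsection{$\pc$}\label{sec:pc}
Squared loss has unbounded sensitivity. As with Kendall correlation, we avoid this by counting pairs that appear in a given order. Here the objects being compared are losses at different levels of trimming.

Let $\calC$ be a finite family of candidates $\Theta\subseteq\R^d$, each either a $k$-dimensional coordinate subspace or a single $k$-sparse vector. Let $f_\Theta(u,D)$ be the minimum over $\theta\in\Theta$ of the sum of squared residuals on $D$ with the $u$ largest omitted. Set $g(t,D)=\min_{\Theta\in\calC}f_\Theta(t,D)$. Both functions are nonincreasing in their first argument.

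\medskip\noindent\textbf{Algorithm 1:} $\pc(D,\calC,T,\eps)$
\begin{enumerate}
\item For each $\Theta\in\calC$, let $q(\Theta,D)$ be the number of pairs $(t,u)\in\{T+1,\ldots,2T\}^2$ with $f_\Theta(u,D)\le g(t,D)$.
\item Return $\Theta$ with probability proportional to $\exp(\eps\,q(\Theta,D)/(4T))$.
\end{enumerate}

\begin{lemma}\label{lem:pc}
$\pc$ is $\eps$-DP. If $T\ge16\ln(|\calC|/\eta)/\eps$, then on every database its output satisfies $f_\Theta(2T,D)\le g(T,D)$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Let $D,D'$ be neighbors. Omitting the changed record shows $f_\Theta(u+1,D')\le f_\Theta(u,D)$, and likewise with $D$ and $D'$ exchanged. If $(t,u)$ is counted on $D$, then
\[
f_\Theta(u+1,D')\le f_\Theta(u,D)\le g(t,D)\le g(t-1,D').
\]
So $(t-1,u+1)$ is counted on $D'$ unless it leaves the square, which happens for at most $2T$ pairs. Thus $q$ has sensitivity at most $2T$, and privacy follows from Lemma~\ref{lem:known}(a).

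For utility, let $\Theta^*$ attain $g(u_0,D)$ at $u_0=T+\lceil T/2\rceil$. Every pair in the square with $t\le u_0\le u$ is counted for $\Theta^*$, so $q(\Theta^*,D)\ge T^2/4$. The probability of returning a candidate with count zero is therefore at most $|\calC|e^{-\eps T/16}\le\eta$. Any counted pair gives $f_\Theta(2T,D)\le f_\Theta(u,D)\le g(t,D)\le g(T,D)$.
\end{proof}

\subsection{Utility Guarantee}\label{sec:utility}
Under a general $P$, much of the loss may come from events too rare to appear in the sample. We therefore state the guarantee for the \emph{trimmed loss}
\[
L^\gamma(\theta)=\int_0^\infty\Big(P\big[(y-\langle\theta,x\rangle)^2>z\big]-\gamma\Big)_+dz,
\]
which sets the largest $\gamma$ fraction of the squared errors to zero. Say that $P$ has \emph{kurtosis at most $\kappa$} if $\E(y-\langle\theta,x\rangle)^4\le\kappa L(\theta)^2$ for all $\theta$. Every Gaussian has kurtosis at most $3$. Under this condition, Cauchy--Schwarz gives
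\begin{equation}\label{eq:kurt}
L^\gamma(\theta)\ge(1-\sqrt{\kappa\gamma})\,L(\theta).
\end{equation}

\begin{theorem}\label{thm:pc}
Run $\pc$ with $T=\lfloor\gamma N/3\rfloor$ on
\[
N\ge C\Big(\frac{k\ln(2d)+\ln(1/\eta)}{\gamma^2}+\frac{\ln(|\calC|/\eta)}{\gamma\eps}\Big)
\]
samples. With probability $1-\eta$, its output contains a vector $\hat\theta$ such that $L^\gamma(\hat\theta)\le L(\theta)$ for every $\theta$ in every candidate.
\end{theorem}
\begin{proof}
For a fixed support, the event $(y-\langle\theta,x\rangle)^2>z$ is a union of two halfspaces in $\R^{k+1}$. There are at most $d^k$ supports, so by Sauer's lemma these events have VC dimension $O(k\ln(2d))$. By Lemma~\ref{lem:known}(c), with probability $1-\eta/2$ their empirical frequencies are all accurate to within $a=T/N$.

Let $\hat L$ denote loss under the empirical distribution. Then $N\hat L^{u/N}(\theta)$ is the sum of squared residuals with the $u$ largest omitted. Let $\hat\theta$ attain $f_\Theta(2T,D)$ for the output $\Theta$. Applying Lemma~\ref{lem:pc} with failure probability $\eta/2$,
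\[
L^\gamma(\hat\theta)\le L^{3a}(\hat\theta)\le\hat L^{2a}(\hat\theta)\le\hat L^a(\theta)\le L(\theta).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:universal}
Let $\eps\le1\le\eps n$ and $k=\min\{d,\lceil24\eps n\rceil+2\}$. Run $\pc$ over all sets of $k$ features, using
\[
N\ge C\Big(n\ln(2d)+\frac{\ln(1/\eta)}\eps\Big)\Big(\frac1\gamma+\frac\eps{\gamma^2}\Big)
\]
samples from any $P$. With probability $1-\eta$, the selected set $S$ supports a vector $\hat\theta$ such that
\[
L^\gamma(\hat\theta)\le R(\calA)\quad\text{for every sign-symmetric $\eps$-DP algorithm $\calA$ using $n$ samples.}
\]
If $P$ has kurtosis at most $\kappa$ and $\gamma\le\alpha^2/(4\kappa)$, then also $L(S)\le(1+\alpha)R(\calA)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:pc}, using $|\calC|\le d^k$, and apply (\ref{eq:kurt}).
\end{proof}

These results characterize sample complexity one distribution at a time. Suppose that $k^*\ge1$ is the least number of features needed to reach loss $r$ on $P$. Every sign-symmetric $\eps$-DP algorithm needs $(k^*-3)/(24\eps)$ samples to reach risk $r$. For constant $\gamma$ and $\eta$, $\pc$ selects features of trimmed loss at most $r$ from $O(k^*\ln(2d)/\eps)$ samples. The results also indicate how to choose $k$: take the largest value that Theorem~\ref{thm:pc} allows for the available $N$.

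The same algorithm can release coefficients. Fix a finite number format $F\subset\R$ containing $0$, such as the floating point numbers, and let the candidates be the $k$-sparse vectors with entries in $F$. Theorem~\ref{thm:pc} then applies to the returned vector itself, with $\ln|\calC|\le k\ln(d|F|)$. Its benchmark differs from $L_k$ only by rounding. Indeed, if $\theta^*$ attains $L_k$ and $\theta$ is its rounding to $F$, then $L(\theta)=L_k+\E\langle\theta-\theta^*,x\rangle^2$. The selected set in Corollary~\ref{cor:universal} involves no such format.

\subsection{$\spar$}\label{sec:sparsify}
Dense models might still seem preferable because they avoid a search over subsets. However, Lemma~\ref{lem:ridge} suggests that the magnitudes of a private model already indicate which features to keep. For a positive semidefinite $\Sigma\in\R^{d\times d}$ and $\lambda\ge0$, define the \emph{ridge leverage scores} $\ell_j(\Sigma,\lambda)=[\Sigma(\Sigma+\lambda I)^+]_{jj}$. They lie in $[0,1]$ and are continuous and nonincreasing in $\lambda$.

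\medskip\noindent\textbf{Algorithm 2:} $\spar(D,\calA,k,K,B)$
\begin{enumerate}
\item Run $\calA$ on the first $n$ records, and let $b$ be the absolute values of its output.
\item Split the other records into $B$ equal blocks. On block $i$, compute the empirical second moment matrix $\hat\Sigma_i$ of $b\circ x$ and the least $\lambda_i\ge0$ with $\sum_j\ell_j(\hat\Sigma_i,\lambda_i)\le2k$.
\item Set $p_{ij}=\frac1{2d}+\frac1{4k}\ell_j(\hat\Sigma_i,\lambda_i)$, and define probabilities $q_j\propto(\prod_ip_{ij})^{1/B}$.
\item Return the set $S$ obtained from $K$ independent draws from $q$.
\end{enumerate}

\begin{theorem}\label{thm:sparsify}
Let $\calA$ be a sign-symmetric $\eps$-DP algorithm using $n$ samples, with $\eps\le1$. Set
\[
k=\lceil24\eps n\rceil+2,\qquad K=\lceil144k\ln(2d/\eta)/\alpha\rceil,\qquad B=\lceil2K\ln(2d)/\eps\rceil,
\]
and use blocks of size $\lceil C(k+\ln(dB/\eta))\rceil$. Then $\spar$ is $\eps$-DP and uses $n+\tilde O(k^2/(\alpha\eps))$ samples. It runs in polynomial time apart from one call to $\calA$, counting real arithmetic and univariate root finding at unit cost. If $x$ is centered Gaussian with any covariance, then
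\[
\E\,L(S)\le(1+\alpha)R(\calA)+\eta\,\E y^2.
\]
\end{theorem}
\begin{proof}
The first $n$ records affect $S$ only through $\calA$. Any other record affects one block. Since $p_{ij}\in[\frac1{2d},1]$, it changes each unnormalized log weight by at most $\ln(2d)/B$. Each draw is thus $(\eps/K)$-DP, and privacy follows by composition.

For utility, condition on $b$ and let $v_j=b_jx_j$, with Gram matrix $\Sigma$. If $\mathrm{rank}(\Sigma)\le k$, set $\lambda=0$. Otherwise choose $\lambda$ with $\df(\lambda)=k$, so that $\ridge(\lambda)\le r(\nu_b)$ by Lemmas~\ref{lem:ridge} and~\ref{lem:decomp}. In both cases the scores $\ell_j=\ell_j(\Sigma,\lambda)=v_j^\top(G+\lambda I)^+v_j$ sum to at most $k$.

\textbf{1. The blocks estimate the scores.} We claim that, with probability $1-\eta/2$,
\begin{equation}\label{eq:lev}
\ell_j/2\le\ell_j(\hat\Sigma_i,\lambda)\le3\ell_j/2\quad\text{for all }i,j.
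\end{equation}
If $\lambda=0$, then $\hat\Sigma_i$ almost surely has the same range as $\Sigma$, and the scores agree. They also agree if $\Sigma_{jj}=0$. Otherwise let $\Lambda_j$ be $\lambda I$ with its $j$-th diagonal entry set to zero. Then $\Sigma+\Lambda_j$ is positive definite, and the Schur complement formula gives
\[
\ell_j=\frac{\rho_j}{\rho_j+\lambda},\qquad\rho_j=\min_{u:\,u_j=1}u^\top(\Sigma+\Lambda_j)u.
\]
The Gaussian vector $(\Sigma+\Lambda_j)^{-1/2}(b\circ x)$ has covariance $\preceq I$. The trace of this covariance is at most $k+1$, because $\Sigma^{1/2}(\Sigma+\Lambda_j)^{-1}\Sigma^{1/2}\preceq I$ is a rank-one update of $\Sigma^{1/2}(\Sigma+\lambda I)^{-1}\Sigma^{1/2}$. By Lemma~\ref{lem:known}(d) and a union bound,
\[
\tfrac12(\Sigma+\Lambda_j)\preceq\hat\Sigma_i+\Lambda_j\preceq\tfrac32(\Sigma+\Lambda_j)
\]
for all such $i,j$. The empirical version of $\rho_j$ thus lies in $[\rho_j/2,3\rho_j/2]$, which proves (\ref{eq:lev}).

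It follows that $\lambda_i\le\lambda$ and $p_{ij}\ge\ell_j/(8k)$. Also $\sum_jp_{ij}\le1$, so the geometric means sum to at most $1$. Hence $q_j\ge\ell_j/(8k)$.

\textbf{2. Sampling matches ridge regression.} Work in the span of the $v_j$. Let $a_j=(G+\lambda I)^{-1/2}v_j$, $W=\sum_ja_ja_j^\top$, and $\zeta=\alpha/2$. Since $\|a_j\|^2=\ell_j$, for $J\sim q$ the matrix
\[
(W+\zeta I)^{-1/2}\big(a_Ja_J^\top/q_J+\zeta I\big)(W+\zeta I)^{-1/2}
\]
has mean $I$ and norm at most $9k/\zeta$. By Lemma~\ref{lem:known}(e), with probability $1-\eta/2$ the average $\hat W$ of the sampled matrices $a_Ja_J^\top/q_J$ satisfies $\hat W+\zeta I\succeq\frac12(W+\zeta I)$. If $u$ is orthogonal to the selected $v_j$, evaluating this at $(G+\lambda I)^{1/2}u$ gives
\begin{equation}\label{eq:resid}
u^\top Gu\le\zeta\,u^\top(G+\lambda I)u.
\end{equation}
Adding a component orthogonal to every $v_j$ preserves (\ref{eq:resid}). It therefore holds for the residual $u$ of $y$ after projection onto the selected vectors.

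If $\lambda=0$, this residual is orthogonal to every $v_j$, so $\|u\|^2\le r(\nu_b)$. If $\lambda>0$, Cauchy--Schwarz and (\ref{eq:resid}) give
\[
\|u\|^4=\langle u,y\rangle^2\le u^\top(G+\lambda I)u\cdot y^\top(G+\lambda I)^{-1}y\le\frac{\|u\|^2\,\ridge(\lambda)}{1-\zeta}.
\]
Either way, $L(S)\le(1+\alpha)r(\nu_b)$ with probability $1-\eta$. Since $L(S)\le\E y^2$ always, averaging over $b$ finishes the proof.
\end{proof}

\section{Approximate Privacy}\label{sec:approx}
When $\delta>0$, an algorithm can sometimes release all $d$ signs, and Theorem~\ref{thm:main} fails (Section~\ref{sec:disc}). In the plug-and-play setting of~\cite{DGJ23}, however, the algorithm does not know the units of the features either. This section shows that unknown units also force sparsity, provided that the records do not reveal them exactly.

\subsection{Smooth Distributions}
\begin{definition}
For $\tau\in(0,1]$, $P$ is \emph{$\tau$-smooth} if either of the following holds:
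\begin{enumerate}
\item[(i)] $(x,y)$ is centered Gaussian, and its correlation matrix is $\succeq\tau^2I$;
\item[(ii)] $x_j=x_j'e^{\tau g_j}$, where $(x',y)$ is arbitrary with finite second moments and $g\sim N(0,I)$ is independent of it.
\end{enumerate}
\end{definition}

For $s\in\R^d$, write $e^s=(e^{s_1},\ldots,e^{s_d})$. The \emph{standardized coefficients} of $\beta$ are $\theta_j=\beta_j(\E x_j^2)^{1/2}$.

\begin{lemma}\label{lem:smooth}
If $P$ is $\tau$-smooth, then $L(\beta)\ge\tau^2\|\theta\|_2^2/2$. Moreover, there is a random vector $\phi$, jointly distributed with $(x,y)$, such that $\E\phi=0$, $\E\phi\phi^\top\preceq2\tau^{-2}I$, $\E\|\phi\|_\infty\le C\ln(2d)/\tau$, and
\[
\partial_{s_j}\E\,F(e^s\circ x,y)=\E\big[F(e^s\circ x,y)\,\phi_j\big]\quad\text{for all bounded measurable }F.
\]
\end{lemma}
\begin{proof}
In case (i), the first claim follows from the eigenvalue bound. Normalize $z=(x,y)$ to have unit variances and covariance $\Sigma$, and let $w=\Sigma^{-1}z$. Differentiating the Gaussian density gives $\phi_j=z_jw_j-1$. Since $\E zw^\top=I$, this has mean zero, and Wick's formula shows that its covariance is a principal submatrix of $I+\Sigma\circ\Sigma^{-1}$. The Schur product theorem gives $\Sigma\circ\Sigma^{-1}\preceq\Sigma\circ(\tau^{-2}I)=\tau^{-2}I$. Each $w_j$ has variance at most $\tau^{-2}$, so Cauchy--Schwarz and the Gaussian maximal inequality bound $\E\|\phi\|_\infty$.

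In case (ii), the features are independent given $(x',y)$, with expected conditional variances $(1-e^{-\tau^2})\E x_j^2\ge\tau^2\E x_j^2/2$. This proves the first claim. Rescaling by $e^s$ shifts $g$ by $s/\tau$, so we may take $\phi=g/\tau$.
\end{proof}

\subsection{Sparsity Guarantee}
Draw $s_1,\ldots,s_d$ independently with density $e^{-|t|/2}/4$. Run $\calA$ on $n$ samples of $(e^s\circ x,y)$, without revealing $s$, and let $\beta=e^s\circ\calA(D)$ be its output in the original units. If $\calA$ is equivariant under changes of units, then $\beta$ is simply distributed as its output on $P$.

\begin{theorem}\label{thm:approx}
Let $P$ be $\tau$-smooth, and let $\calA$ be any $(\eps,\delta)$-DP algorithm with $\eps\le1$ and $\delta\le c\eta\tau/(n\ln(2d))$. Set $\Gamma=16(1+\eps n)/(\eta\tau)$. With probability $1-\eta$, the standardized coefficients of $\beta$ satisfy $\|\theta\|_1\le\Gamma\|\theta\|_2$, and
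\[
L_k\le(1+\alpha)L(\beta)\qquad\text{for }k=\Big\lceil\frac{2\Gamma^2}{\alpha\tau^2}\Big\rceil=O\Big(\frac{(1+\eps n)^2}{\alpha\eta^2\tau^4}\Big).
\]
\end{theorem}
\begin{proof}
To spread its weight over many features, the algorithm must compensate for their units. This correlates its output with the samples, and privacy limits that correlation. For $\theta\ne0$, define
\[
a_j=\frac{|\theta_j|}{\|\theta\|_1},\qquad r=\|a\|_2,\qquad\psi=\frac1{1+\Gamma^2r^2},\qquad H=\psi a.
\]
Set $\psi=0$ and $H=0$ if $\theta=0$. Then $\|H\|_1=\psi\le1$ and $\|H\|_2\le1/(2\Gamma)$. If $\|\theta\|_1>\Gamma\|\theta\|_2$, then $\psi>1/2$, so it suffices to bound $\E\psi$.

\textbf{1. Dependence on the units.} Hold $\calA(D)$ fixed and differentiate in $s$. For $\theta\ne0$, we have $\partial_ja_l=a_l(1_{j=l}-a_j)$. Using $\sum_ja_j^3\le r^3$,
\[
\sum_j\partial_jH_j=\psi(1-r^2)-2\Gamma^2\psi^2\Big(\sum_ja_j^3-r^4\Big)
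\ge\psi-\psi r^2-2(\Gamma^2r^2\psi)(r\psi)\ge\psi-\frac2\Gamma.
\]
The last bound also holds when $\theta=0$.

\textbf{2. Integration by parts.} Let $h_j(s)=\E[H_j\mid s]$, and let $\phi^{(i)}$ be the vector from Lemma~\ref{lem:smooth} for record $i$. Both $H$ and the data depend on $s$, so
\[
\partial_jh_j(s)=\E\Big[\partial_jH_j+H_j\sum_i\phi_j^{(i)}\ \Big|\ s\Big].
\]
The function $h_j$ is nonnegative and bounded, with bounded derivative. Integrating by parts against the density of $s_j$ gives $\E\,\partial_jh_j=\frac12\E[h_j\,\mathrm{sign}(s_j)]\le\frac12\E H_j$. Summing over $j$ and using step 1,
\begin{equation}\label{eq:finger}
\frac12\E\psi\le\frac2\Gamma-\sum_i\E\langle H,\phi^{(i)}\rangle.
\end{equation}

\textbf{3. Privacy.} Let $Z=\langle H,\phi^{(i)}\rangle$. Define $Z'$ in the same way, but run $\calA$ with record $i$ replaced by zero. Condition on $s$, the records, and the vectors $\phi^{(i)}$. Both $|Z|$ and $|Z'|$ are at most $\|\phi^{(i)}\|_\infty$. Applying DP to the tail probabilities of their positive and negative parts, and then removing the conditioning, gives
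\[
\E Z\ge\E Z'-(e^\eps-1)\E|Z'|-2\delta\,\E\|\phi\|_\infty.
\]
The second run is independent of $\phi^{(i)}$. Thus $\E Z'=0$ and $\E|Z'|\le\sqrt2/(2\Gamma\tau)$. Substituting into (\ref{eq:finger}) with $e^\eps-1\le2\eps$,
\[
\Pr\big[\|\theta\|_1>\Gamma\|\theta\|_2\big]\le2\E\psi\le\frac{8+6\eps n/\tau}\Gamma+8n\delta\,\E\|\phi\|_\infty\le\eta.
\]

Finally, we use Maurey's sampling argument. If $\theta\ne0$, average $k$ independent copies of $\|\theta\|_1\,\mathrm{sign}(\theta_J)\,x_J/(\E x_J^2)^{1/2}$ with $J\sim a$. The result is a $k$-sparse predictor with mean $\langle\beta,x\rangle$ and expected loss at most $L(\beta)+\|\theta\|_1^2/k$. When $\|\theta\|_1\le\Gamma\|\theta\|_2$, Lemma~\ref{lem:smooth} bounds the second term by $2\Gamma^2L(\beta)/(\tau^2k)\le\alpha L(\beta)$. The case $\theta=0$ is immediate.
\end{proof}

The $\ell_1$ bound makes it possible to find the features efficiently. We combine private Frank--Wolfe~\cite{TTZ15} with rank correlation.

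\begin{corollary}\label{cor:kendall}
In the Gaussian case of Theorem~\ref{thm:approx}, there is a polynomial-time $\eps$-DP selection algorithm, independent of $\calA$ and $P$, that accesses the data only through Kendall correlations. It uses $\mathrm{poly}(n,1/\eps,1/\tau,1/\alpha,1/\eta,\ln d)$ samples and returns $S$ with $|S|=O(\Gamma^2/(\alpha\tau^4))$ and $L(S)\le(1+\alpha)L(\beta)$ with probability $1-2\eta$.
\end{corollary}
\begin{proof}
Ranks do not depend on units, so assume all variances are $1$. Let $M=\Gamma/\tau$ and $L^*=\min_{\|\theta'\|_1\le M}L(\theta')$. The eigenvalue bound gives $L(\theta')\ge\tau^2(1+\|\theta'\|_2^2)$, so $L^*\ge\tau^2$. On the event of Theorem~\ref{thm:approx}, either $L(\beta)\ge1=L(0)$ or $\|\theta\|_1\le M$. In both cases $L^*\le L(\beta)$.

From $N$ samples, estimate each correlation by $\sin(\pi\hat t/2)$, where $\hat t\in[-1,1]$ is the empirical Kendall correlation. Each estimate has sensitivity $O(1/N)$. For Gaussians this formula is exact in the population, so Hoeffding's inequality for U-statistics bounds all errors by $O(\sqrt{\ln(2d/\eta)/N})$ with probability $1-\eta/2$~\cite{LHYLW12}.

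Starting from zero, take $k$ Frank--Wolfe steps on the $\ell_1$ ball of radius $M$, with step sizes $\omega_i=2/(i+2)$ for $i\ge0$. Choose each vertex by the exponential mechanism with budget $\eps/k$, scoring it by its negative inner product with the estimated gradient. These scores have sensitivity $O(M^2/N)$. With total probability $1-\eta$, every chosen vertex is optimal for the true gradient up to
\[
\xi=O\Big(M^2\sqrt{\frac{\ln(2d/\eta)}N}+\frac{M^2k\ln(2dk/\eta)}{\eps N}\Big).
\]
By convexity, and because correlations are bounded by $1$, the gaps to $L^*$ obey $\Delta_{i+1}\le(1-\omega_i)\Delta_i+\omega_i\xi+4\omega_i^2M^2$. Induction gives $\Delta_k\le\xi+16M^2/(k+2)$. This is at most $\alpha\tau^2\le\alpha L^*$ for $k=\lceil32M^2/(\alpha\tau^2)\rceil$ and $N=\tilde O(M^4/(\alpha^2\tau^4\eps))$. Return the support of the last iterate.
\end{proof}

\section{Discussion}\label{sec:disc}
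The following examples show which parts of the results are necessary. Throughout, $\eps\le1$.

\textbf{The Role of Privacy.} Let $y$ be uniform on $\{\pm1\}$ and $x=ay\mathbf1+N(0,I)$, with $a=d^{-1/8}$. Similar Gaussian examples appear in work on memorization~\cite{FKL25}. From one sample $(x',y')$, the sign-symmetric estimator $y'x'/(a^2d)$ has risk
\[
\frac2{a^2d}+\frac1{a^4d}\le\frac3{\sqrt d}.
\]
In contrast, $L_k=1/(1+a^2k)$. Theorem~\ref{thm:main} therefore has no non-private analogue. On this distribution, it shows that risk $1/2$ requires $\Omega(d^{1/4}/\eps)$ samples under pure DP.

\textbf{The Number of Features.} Let $x$ be a uniformly random standard basis vector and $y=1$, so that $L_k=1-k/d$. Clip each $yx$ to $\ell_1$ norm $1$, sum, add Laplace noise of scale $2/\eps$, and output the signs. This algorithm has risk at most $1/4$ with $n=O(d/\eps)$. Thus $k=\Theta(\eps n)$ is optimal in Theorem~\ref{thm:main}.

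\textbf{The Logarithmic Overhead.} Let $y$ be uniform on $\{\pm1\}$, let $x_j=y$ for one unknown $j$, and let all other features be zero. A dense algorithm can draw $\sigma\sim U$ and choose between $\pm\sigma$ by a noisy vote on the signs of $y\langle\sigma,x\rangle$. It has risk at most $1/4$ with $O(1/\eps)$ samples. Now suppose an $\eps$-DP selector with $N$ samples includes $j$ among its $k$ features with probability $1/2$, whichever $j$ is correct. On the all-zero database it must include each $j$ with probability at least $e^{-\eps N}/2$. Summing over $j$ gives $N\ge\ln(d/(2k))/\eps$.

\textbf{Approximate Privacy.} Let the $x_j$ independently equal $2$ with probability $1/5$ and $-1/2$ otherwise, and let $y=\sum_jx_j/\sqrt d$. Here $L_k=1-k/d$. Every record reveals which features have been negated, so a stability-based histogram~\cite{KV18} releases the exact model from $O(\ln(1/\delta)/\eps)$ samples. Sign symmetry alone is thus insufficient when $\delta>0$.

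For the exponent in Theorem~\ref{thm:approx}, take $x\sim N(0,I)$ and $y=\sum_jx_j/\sqrt d+N(0,1)$. This distribution is smooth with constant $\tau$, and $L_k=2-k/d$. Bound-free variance estimation~\cite{KV18} and advanced composition learn all $d$ units to within 1\% from $\tilde O(\sqrt d/\eps)$ samples. Dividing the known coefficients by these estimates gives loss at most $1.01$. Nearly matching this loss requires $\Omega(d)=\tilde\Omega((\eps n)^2)$ features.

\section{Conclusion}
Several limitations remain. The results concern linear models under squared loss, and Theorem~\ref{thm:main} is informative only when $d$ exceeds a constant multiple of $\eps n$. The algorithm with logarithmic sample overhead is inefficient. The efficient algorithms assume Gaussian features, have polynomial overhead, and have not been tested empirically. We also do not know the best dependence on $\gamma$ in Corollary~\ref{cor:universal}.

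Within this scope, feature selection needs no sparsity assumption to justify it. Under pure differential privacy, whatever loss a sign-symmetric regression algorithm attains with $n$ samples is also attained by a model on $O(\eps n)$ features.

\end{document}
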